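# When cross-validation solves separation in ridge logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge logistic regression has finite coefficients under separation, provided that the penalty is positive. Šinkovec, Geroldinger, Heinze and Blagus showed that the leave-one-out deviance can select a penalty of zero, and suggested that it may behave better with many covariates. We prove that tuning over all penalties, from zero to infinity, gives finite coefficients and an asymptotically optimal prediction deviance, with probability tending to one. We assume sub-Gaussian covariates with a Gaussian component, at most proportionally many covariates, a spectral condition that admits factor models and power laws, and true log-odds of bounded mean absolute value. The model may be misspecified. The result holds below, at and above the threshold at which separation sets in. Some assumption on the covariates is needed: we construct logistic models with almost purely random outcomes in which the leave-one-out deviance reports perfect prediction, and selects no shrinkage, with probability tending to one half.

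***Keywords:*** Logistic regression; Separation; Ridge regression; Tuning; Cross-validation; Oracle inequality.

## 1 Introduction

Maximum likelihood (ML) estimates in logistic regression do not exist when a hyperplane separates the events from the non-events [1]. With many covariates this happens even if the covariates are unrelated to the outcome. For Gaussian covariates, the probability of separation passes sharply from zero to one as the ratio of covariates to observations grows [2, 3]. Ridge regression (RR) restores existence, and its penalty is commonly chosen by leave-one-out cross-validation (LOOCV) of the deviance [4].

Šinkovec et al. [5] asked whether the tuned procedure still solves separation. For saturated categorical models, using a one-step approximation to RR, they showed that complete separation makes LOOCV choose a penalty of zero. They warned that software can hide this failure by returning the smallest value of its grid. In their simulations, however, noise covariates improved the criterion, which they took as a sign that it might be justified in high dimensions.

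Existing theory does not decide the matter. For least squares, cross-validation of RR is well understood, even on ranges of penalties that include zero [6, 7]. For logistic regression, the high-dimensional analyses of LOOCV and its approximations in [8, 9, 10] assume strong convexity, and their bounds deteriorate as it vanishes. Park and Lee [11] estimate the prediction error of the unpenalized fit in the interior of the region where that fit exists. A search over all penalties visits fits that these results do not cover: their coefficients are arbitrarily large and their objective is almost flat.

In this paper we control LOOCV along the entire penalty path, under the assumptions of Section 2.3. No lower bound on the penalty and no distance from the separation threshold is required. To our knowledge, this is the first such guarantee for logistic regression. We also show that it cannot hold for all covariate distributions.

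Section 2 describes the procedure and the assumptions. Section 3 states the results and Section 4 illustrates them. We close with a discussion. All proofs are in Additional file 1.

## 2 Methods

### 2.1 Ridge regression

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\{0,1\}$, and let $\pi(x)=P(y=1\mid x)$. Put $s_i=2y_i-1$ and $\ell(m)=\log(1+e^{-m})$. For $\lambda>0$, the RR estimate minimizes

$$\sum_{i=1}^n\ell\Big(s_i\big(\beta_0+\sum_{k=1}^p\beta_kx_{ik}\big)\Big)+\frac\lambda2\sum_{k=1}^p\beta_k^2 .$$

The intercept is not penalized. We write $\hat\eta^\lambda$ for the fitted linear predictor, and $\hat\eta^\lambda_{(-i)}$ for its version without observation $i$. The value $\lambda=\infty$ gives the intercept-only model. The value $\lambda=0$ gives the limit as $\lambda\downarrow0$, which is a finite ML estimate exactly when the data are not separated.

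### 2.2 Tuning by the cross-validated deviance

The LOOCV deviance and its target, both scaled to a mean log loss, are

$$D(\lambda)=\frac1n\sum_{i=1}^n\ell\big(s_i\hat\eta^\lambda_{(-i)}(x_i)\big),\qquad R(\lambda)=E\big[\ell\big(s\,\hat\eta^\lambda(x)\big)\,\big|\,\text{data}\big].$$

Here $(x,s)$ is a new observation. On this scale, always predicting $1/2$ costs $\log2\approx0.69$. We set $D(0)=\liminf_{\lambda\downarrow0}D(\lambda)$, and let $\lambda_D$ be any minimizer of $D$ on $[0,\infty]$. Samples with fewer than two events or fewer than two non-events count as failures in Theorem 1.

### 2.3 Data-generating mechanisms

Our assumptions involve constants $A,B\ge1$ and $\delta>0$.

**(A1) Covariates.** We have $1\le p\le An$ and $x=\mu+\Gamma(w+g)$, where $\Gamma$ is invertible and $g\sim N(0,I_p)$. The vector $w$ is independent of $g$ and satisfies $E\exp\{(w\cdot u)^2/A^2\}\le2$ for all unit vectors $u$.

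**(A2) Outcome.** $E|\operatorname{logit}\pi(x)|\le A$.

**(A3) Correlation.** At most $\delta n$ singular values of $\Gamma$ exceed $B$ times the smallest one.

The coordinates of $w$ may be discrete and dependent, and $w=0$ gives Gaussian covariates. Assumption (A2) expresses the view that separation is an accident of sampling. It does not require the log-odds to be linear.

## 3 Results

We first identify the failure in a given data set. The following is a consequence of the convergence of RR to the maximum-margin classifier [12].

**Proposition 1.** *Let the data be completely separated, with at least two observations in each class. If every observation lies strictly on the correct side of the maximum-margin hyperplane of the others, then $D(\lambda)\to0$ as $\lambda\downarrow0$, and $\lambda_D=0$. If some observation lies strictly on the wrong side, then $D(\lambda)\to\infty$ and $\lambda_D>0$.*

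Our main result shows that the failure is rare and that the selected penalty is nearly the best one.

**Theorem 1.** *For every $A$ there is a $\delta>0$ such that, for every $B$ and every $0<b<1/2$, the following holds under (A1)–(A3), with a constant $C=C(A,B,b)$ and for all $n\ge2$.*

1. *The probability that the data are separated and $0$ minimizes $D$ is at most $Cn^{-1/500}$.*

2. *With probability at least $1-C(\log n)^{-1/40}$,*
$$\sup_{\lambda>0}\big|\min\{D(\lambda),1\}-\min\{R(\lambda),1\}\big|\le n^{-b},\tag{1}$$
*and every minimizer $\lambda_D\in[0,\infty]$ gives finite coefficients and satisfies*
$$R(\lambda_D)\le\inf_{\lambda>0}R(\lambda)+2n^{-b}.\tag{2}$$

The truncation in (1) only affects values far worse than $\log 2$. The benchmark in (2) is the best penalty for the observed sample, chosen with knowledge of the true distribution.

**Theorem 2.** *There is a sequence of correctly specified logistic models with $p=O(n^3)$, $P\{\pi(x)=1/2\}\to1$ and $E|\operatorname{logit}\pi(x)|\to0$ that has the following property. With probability tending to $1/2$, the data are completely separated and $D(\lambda)\to0$ as $\lambda\downarrow0$. On this event $\lambda_D=0$ and the coefficients diverge.*

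The difficult part of Theorem 1 is to show that LOOCV rejects every fit with large coefficients. Where the penalty makes such a fit stable under deletion, we use a variance bound. Near the separation threshold we have no such stability, and we argue differently. A small value of $D$ would force a fixed fraction of the observations to lie very close to surfaces determined by the other observations. The Gaussian component makes this unlikely.

## 4 Example

Let $x\sim N(\mu,\Sigma)$ with $\Sigma$ non-singular and $p\le An$. Let the logistic model hold, with a linear predictor of bounded mean and variance. Then (A1) and (A2) hold. Since $\delta$ does not depend on $B$, (A3) holds for large $n$ in each of these cases:

- $\Sigma$ is arbitrary and $p\le\delta n$.
- $\Sigma$ has a bounded condition number.
- $\Sigma$ comes from at most $\delta n$ factors of any strength, with residual variances of a common order. This includes any common positive correlation.
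- The eigenvalues of $\Sigma$ are proportional to $k^{-\alpha}$, for any fixed $\alpha>0$.

As a case exactly at the threshold, let the outcomes be fair coins independent of $x$, and let $n=2(p+1)$. The data are then separated with probability exactly $1/2$ [2]. Theorem 1 nevertheless gives finite coefficients and $R(\lambda_D)\le\log2+3n^{-b}$, with probability tending to one. The same holds for $p=2n$, where separation is certain.

## 5 Discussion

Theorem 1 confirms, for the distributions of Section 2.3, the suggestion made in [5]. In this class, separation of the sample does not mislead LOOCV, and the search needs no artificial lower limit.

The result has limitations. It does not cover exactly binary covariates, and hence not the quasi-complete separation simulated in [5]. It concerns prediction deviance, not confidence intervals or the mean squared error of single coefficients. The scaling of the covariates is fixed in advance. The probability bounds decay slowly and are not meant for numerical use. Finally, the models of Theorem 2 have many covariates, all discrete and on very different scales. They do not show that any single assumption is necessary.

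Several of our tools are standard. The net arguments follow [13], and the comparison of $\ell_1$ and $\ell_2$ norms is of the type introduced by Kashin [14]. Bounding the variance of LOOCV through stability goes back to [15]; see also [10]. The higher-moment bound comes from [16, 17]. Parity was used in [18] to defeat LOOCV for specially designed algorithms. Theorem 2 obtains this effect from ordinary RR through the choice of covariates.

## 6 Conclusions

LOOCV-tuned RR is not a distribution-free solution to separation. Under (A1)–(A3) it is a solution with probability tending to one, and asymptotically it predicts as well as RR with the best possible penalty.

---

# Additional file 1: Theoretical results on cross-validated ridge regression

We first fix the notation, then state the auxiliary results, and give the proofs at the end.

## S1 Notation

The constants $c,C>0$ depend only on $A,B,b$ and may change between occurrences. We assume that $n$ is large, since small $n$ is covered by enlarging $C$. We write $t_-=\max(-t,0)$ and $t_+=\max(t,0)$.

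Put $d=p+1$, $\xi=(1,w+g)$ and $z=s\xi$. Let $\Xi$ and $Z$ be the matrices with rows $\xi_j$ and $z_j$. After a linear change of coefficients and a rescaling of $\lambda$, the objective for an index set $I$ is

$$G_I(\theta)=L_I(\theta)+\tfrac\lambda2|\theta|^2,\qquad L_I(\theta)=\sum_{j\in I}\ell(z_j\cdot\theta),\qquad\theta\in\mathbb R^d .$$

Here $\langle\theta,\theta'\rangle=\theta^T\Omega\theta'$ and $|\theta|^2=\langle\theta,\theta\rangle$, with
$$\Omega=\operatorname{diag}\{0,\ \sigma_{\min}(\Gamma)^2(\Gamma^T\Gamma)^{-1}\}.$$
The Euclidean and operator norms are written $\|\cdot\|$. Let $V$ be the span of the eigenvectors of $\Omega$ with eigenvalue below $B^{-2}$. Then $\|\Omega\|\le1$ and $\dim V\le\delta n+1$. The component of $\theta$ orthogonal to $V$ has norm at most $B|\theta|$.

For every unit vector $u$, with constants depending only on $A$,

$$Ee^{c(z\cdot u)^2}\le2,\qquad P(|z\cdot u|\le t)\le Ct,\qquad P(z\cdot u\le-c)\ge c.\tag{S1}$$

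The first bound follows from (A1). For the second, assume $t\le1/4$, write $u=(u_0,\tilde u)$ and $h=\|\tilde u\|$, and condition on $w$. The cases $h=0$ and $h\ge1/2$ are immediate. Otherwise $|u_0|>3/4$, and the density of $\xi\cdot u$ on $[-1/4,1/4]$ is at most
$$h^{-1}\big\{P(|w\cdot\tilde u|>1/4)+e^{-1/(32h^2)}\big\}\le C.$$
For the third, the events $|\xi\cdot u|\ge c$ and $|\operatorname{logit}\pi(x)|\le4A$ occur together with probability at least $1/2$. Both outcomes then have conditional probability at least $c$.

Call $I$ *large* if it omits at most two indices. For the minimizer $\beta=\beta_I$ of $G_I$, write

$$r=\|\beta\|,\quad u=\beta/r,\quad F=G_I(\beta),\quad m_j=z_j\cdot\beta,\quad\psi_j=\frac1{1+e^{m_j}},\quad\Psi=\sum_{j\in I}\psi_j .$$

We set $\psi_j=0$ for $j\notin I$, and $u=0$ if $r=0$. If $I$ contains only one class, all these quantities are set to zero. Subscripts $I$ are added where needed, and $-i$ denotes the sample without $i$.

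The number $H_j=\ell(m_j)+\psi_jm_j$ is the binary entropy of $\psi_j$. The score equation and Jensen's inequality give

$$Z^T\psi=\lambda\Omega\beta,\qquad\lambda|\beta|^2=\sum_{j\in I}\psi_jm_j,\qquad\Psi\le F\le\sum_{j\in I}H_j\le\min\Big\{2F,\ \Psi\log\frac{en}\Psi\Big\}.\tag{S2}$$

Also $F\le n\log2$, and $dF/d\log\lambda=\lambda|\beta|^2/2$.

For $j\in I$, put $v_j=\beta_I-\beta_{I\setminus j}$ and $\Delta_j=\psi_jz_j\cdot v_j$. Since $\nabla G_{I\setminus j}(\beta_I)=\psi_jz_j$, the number $\Delta_j$ is the sum of the two Bregman divergences of $G_{I\setminus j}$ between the two fits. Hence

$$\Delta_j\ge\lambda|v_j|^2,\qquad\max\{\Delta_j,\ F_I-F_{I\setminus j}\}\le\ell(m_j)+\Delta_j=H_j-\psi_jz_j\cdot\beta_{I\setminus j}.\tag{S3}$$

Finally, let

$$M=\sqrt{\log n},\qquad T_*=n^{1/20},\qquad Q(\lambda)=\frac1n\sum_i(z_i\cdot u_{-i})_- .$$

## S2 Formal derivation

### S2.1 The sample and its fits

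**Lemma 1.** *There are $\delta,\varepsilon\in(0,1/20]$, depending only on $A$, and an event $\mathcal G$ of probability at least $1-Ce^{-cn}$ on which the following statements hold.*

- **(G1)** *$\|Z\|\le C\sqrt n$, and each class has at least $cn$ members.*
- **(G2)** *$L_I(\theta)\ge cn\|\theta\|$ for all large $I$, all $J$ with $|J|\le6\delta n$, and all $\theta\in V_J=V+\Omega^+\operatorname{span}\{z_j:j\in J\}$. Here $\Omega^+$ is the pseudoinverse. If $d<8\delta n$, the bound holds for all $\theta$.*
- **(G3)** *For every $v$, either $\|v\|\le C|v|$, or $|z_j\cdot v|\ge c\|v\|$ for all but $3\delta n$ indices.*
- **(G4)** *If $d\ge8\delta n$, then $\|Z^Tq\|\ge c\sqrt n\|q\|$ for all $q$ with at most $6\delta n$ non-zero entries, and $\sqrt n\|q\|\le C(\|q\|_1+\|Z^Tq\|)$ for all $q$.*
- **(G5)** *In the tall case $d\le(1-2\varepsilon)n$, every $v$ satisfies $|z_j\cdot v|\ge c\|v\|$ for at least $\varepsilon n$ indices. In the remaining wide case, $\|Z^Tq\|\ge c\|q\|_1$ for all $q$ with non-negative entries.*

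**Lemma 2.** *There is a constant $r_0\ge1$ such that, on $\mathcal G$, every fit on a large set with $r\ge r_0$ has these properties.*

*(a) $r\le C|\beta|$, $\ \lambda r\le C\Psi$ and $\|\psi\|\le C\Psi/\sqrt n$.*

*(b) At least $5\delta n$ indices, called active, satisfy $\psi_j(1-\psi_j)\ge c\Psi/n$.*

*(c) For every large $I'$ and every $v$,*
$$G_{I'}(\beta+v)-G_{I'}(\beta)-\nabla G_{I'}(\beta)\cdot v\ge c\lambda\min\{\|v\|^2,r\|v\|\}.$$
*Moreover, $\|d\beta/d\log\lambda\|\le Cr$.*

For a completely separated sample containing both classes, let $\beta^*$ maximize $\min_jz_j\cdot\theta$ subject to $|\theta|=1$. Let $\kappa$ be the maximum, and put $u^*=\beta^*/\|\beta^*\|$. The *support vectors* are the indices with $z_j\cdot\beta^*=\kappa$.

**Lemma 3.** *The vector $\beta^*$ is unique. As $\lambda\downarrow0$, we have $F\to0$, $|\beta|\to\infty$ and $\beta/|\beta|\to\beta^*$. On $\mathcal G$, a completely separated large set has at least $5\delta n$ support vectors, and $F\le e^{-T_*}$ implies*
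$$r\ge cT_*,\qquad\|u-u^*\|^2\le\frac{C\log n}{\log(1/F)} .$$

### S2.2 Fits of moderate size

**Lemma 4.** *With probability at least $1-C/n$, we have $|D(\lambda)-R(\lambda)|\le n^{-b}$ for every $\lambda>0$ at which the full fit has $r\le M$.*

### S2.3 Large fits

Let $\rho\in\{M,2M,4M,\dots\}$, $a\in\{1/2,1/4,\dots\}$ and $T=\log(e/a)$. We say that $\lambda$ lies in the *cell* $(\rho,a)$ if the full fit satisfies
$$\rho\le r<2\rho,\qquad na\le F<2na .$$
Every $\lambda$ with $r\ge M$ lies in a cell. On $\mathcal G$, Lemma 2(a) and (S2) show that, in this cell,

$$\lambda\rho^2\le Cna,\qquad\Psi\ge cna/T.\tag{S4}$$

**Lemma 5.** *Fix a cell and $\lambda_0>0$, and put $\sigma=aT/(\lambda_0\rho)$. On $\mathcal G$, outside an event of probability at most $C\sqrt\sigma$, every $\lambda\ge\lambda_0$ in the cell satisfies $D(\lambda)>1$ and $Q(\lambda)\ge c$.*

**Lemma 6.** *Fix a cell and assume the tall case. On $\mathcal G$, outside an event of probability at most $CT\rho^{-1/4}$, every $\lambda\le a\rho^{-1/2}$ in the cell satisfies $D(\lambda)>1$.*

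**Lemma 7.** *With probability at least $1-Cn^{-1/10}$, we have $D(\lambda)>1$ and $Q(\lambda)\ge c$ throughout all cells with $\rho^{1/10}<T\le2T_*$.*

**Lemma 8.** *With probability at least $1-Cn^{-1/500}$, we have $D(\lambda)>1$ whenever the full fit has $F\le e^{-T_*}$.*

## S3 Proofs

### Proof of Lemma 1

The unit sphere of a $k$-dimensional space has a $\tau$-net with at most $(3/\tau)^k$ points, for $\tau\le1$. Statement (G1) follows from (S1), a $1/2$-net, (A2) and Hoeffding's inequality. We use (G1) below to pass from nets to spheres.

*(G2).* Fix $J$ and condition on $(z_j)_{j\in J}$. By (S1), a fixed unit vector $\theta\in V_J$ has $z_j\cdot\theta\le-c$ for at least $cn+2$ indices outside $J$, except with probability $e^{-cn}$. The function $L_I$ is $Cn$-Lipschitz, so a net of $C^{8\delta n}$ points suffices. These constants depend only on $A$. There are at most $(e/6\delta)^{6\delta n}$ sets $J$, so the union bound succeeds for small $\delta=\delta(A)$. If $d<8\delta n$, apply the same argument to $\mathbb R^d$.

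*A counting bound.* Fix $\alpha\in(0,1)$ and a subspace of dimension $k\le n$. We claim that, for a small $\tau=\tau(A,\alpha)$, every unit vector $v$ in the subspace has $|z_j\cdot v|\le\tau$ for at most $k+\alpha n$ indices. Passing to a net of mesh $c\tau\sqrt\alpha$ changes at most $\alpha n/2$ of these products by more than $\tau$. By (S1), the claim therefore fails on (G1) with probability at most
$$\Big(\frac C{\tau\sqrt\alpha}\Big)^k2^n(C\tau)^{k+\alpha n/2}\le e^{-n}.$$
Taking the subspace $\mathbb R^d$ and $\alpha=\varepsilon$ proves the tall case of (G5).

*(G3).* Apply the counting bound to $V$ with $\alpha=\delta$. If $\|v\|>C|v|$, the component of $v$ orthogonal to $V$ has norm at most $B\|v\|/C$. For large $C$, this component changes at most $\delta n/2$ products by more than $\tau\|v\|/4$, and the component in $V$ has norm at least $\|v\|/2$. This gives (G3).

*(G4).* Changing the signs of rows does not affect the claim, so we work with $\Xi$. For a fixed unit $q$, the last $p$ coordinates of $\Xi^Tq$ are Gaussian with identity covariance, given the $w_j$. Thus
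$$P(\|\Xi^Tq\|\le2\tau\sqrt n)\le(C\tau)^{8\delta n-1}.$$
The sparse unit vectors have a $c\tau$-net of size at most $2^n(C/\tau)^{6\delta n}$. A small $\tau$ gives the first claim. For the second, split off the $\lfloor6\delta n\rfloor$ entries of $q$ that are largest in modulus. The remainder has norm at most $C\|q\|_1/\sqrt n$. Apply the first claim to the part split off, and (G1) to the remainder.

*The wide case of (G5).* Let $\Xi'$ consist of the first $\lfloor(1-2\varepsilon)n\rfloor$ columns of $\Xi$. By the counting bound, its smallest singular value is at least $c(\varepsilon)\sqrt n$. Hence $W=\ker\Xi'^T$ has dimension at most $3\varepsilon n$.

Apply the proof of (G4) to $\Xi'$, with $1/20$ in place of $\delta$. It gives $\|q\|_1\ge c\sqrt n$ for every unit $q\in W$. So at least $cn$ entries of $q$ have modulus at least $c/\sqrt n$. By (A2), outside an event of probability $e^{-cn}$, the number of indices with $|\operatorname{logit}\pi(x_j)|>C$ is less than half of this. Given such covariates, a fixed unit $q\in W$ therefore satisfies $\sum_j(s_jq_j)_-^2\ge c$, except with probability $e^{-cn}$. The constants in this paragraph do not depend on $\varepsilon$.

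For small $\varepsilon$, a net of $C^{3\varepsilon n}$ points extends the last bound to all unit $q\in W$. Thus the angle between $W$ and the orthant with signs $(s_j)$ is bounded below. For $q\ge0$, it follows that
$$\|Z^Tq\|\ge c\sqrt n\operatorname{dist}\big((s_jq_j)_j,W\big)\ge c\sqrt n\|q\|\ge c\|q\|_1.\qquad\square$$

### Proof of Lemma 2

Since $L_I(\beta)\le n$, (G2) gives $d\ge8\delta n$ when $r_0$ is large.

*(a)* Apply (G2) to the projection of $\beta$ on $V$. The Lipschitz property of $L_I$ gives $r\le C(1+|\beta|)$, and hence $r\le C|\beta|$. Since $\psi_j$ decreases in $m_j$, Chebyshev's sum inequality gives
$$\lambda|\beta|^2=\sum_I\psi_jm_j\le\frac\Psi{|I|}\sum_Im_j\le C\Psi r.$$
So $\lambda r\le C\Psi$. The bound on $\|\psi\|$ follows from (G4), because $\|Z^T\psi\|\le\lambda r$.

*(b)* Let $J=\{j:\psi_j\ge\tau\Psi/n\}$ for a small constant $\tau$, and suppose that $|J|\le6\delta n$. The entries outside $J$ contribute a vector of norm at most $C\tau\Psi$ to $Z^T\psi$. The entries in $J$ have sum at least $\Psi/2$. By (G4), $\lambda r\ge\|Z^T\psi\|\ge c\Psi$.

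The score equation now gives
$$\operatorname{dist}(\beta,V_J)\le CB^2\tau\Psi/\lambda\le C\tau r.$$
For small $\tau$, (G2) implies $L_I(\beta)\ge cnr$, which is impossible for large $r_0$. Hence $|J|>6\delta n$. Since $L_I(\beta)\le n$, at most $\delta n$ indices have $m_j<-1/\delta$. The other members of $J$ are active.

*(c)* The inequality $\ell''(m+t)\ge e^{-|t|}\ell''(m)$ gives
$$\ell(m+t)-\ell(m)-\ell'(m)t\ge c\,\ell''(m)\min\{t^2,|t|\}.$$
By (b) and (G3), the Bregman divergence is therefore at least $c\min\{\lambda\|v\|^2,\Psi\|v\|^2,\Psi\|v\|\}$. The first claim follows from $\Psi\ge c\lambda r$. In particular, the eigenvalues of $\nabla^2G_I(\beta)$ are at least $c\lambda$. The second claim follows from

$$\frac{d\beta}{d\log\lambda}=-\nabla^2G_I(\beta)^{-1}\lambda\Omega\beta.\qquad\square\tag{S5}$$

### Proof of Lemma 3

The vector $\beta^*/\kappa$ minimizes $|\theta|$ subject to $z_j\cdot\theta\ge1$. Its slopes are unique by strict convexity. Its intercept is unique because each class must contain a tight constraint.

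Evaluating the objective at large multiples of $\beta^*$ shows that $F\to0$. For small $F$ all $m_j$ are positive. For $m\ge0$ we have $e^{-m}/2\le\ell(m)\le e^{-m}$. Since $L_I(\beta)\le L_I(|\beta|\beta^*)\le ne^{-\kappa|\beta|}$, we obtain

$$\kappa|\beta|\ge\min_jm_j\ge\max\Big\{\log\frac1{2F},\ \kappa|\beta|-\log2n\Big\}.\tag{S6}$$

Thus $|\beta|\to\infty$, and the margin of $\beta/|\beta|$ tends to $\kappa$. These vectors are bounded, so they converge to $\beta^*$ by uniqueness.

On $\mathcal G$, let $q$ be a limit point of $\psi/\Psi$ as $\lambda\downarrow0$. It is a probability vector carried by the support vectors. By Lemma 2(b), at least $5\delta n$ of its entries are at least $c/n$. By (S2), $\lambda|\beta|/\Psi\to\kappa$ and $Z^Tq=\kappa\Omega\beta^*$. Lemma 2(a) gives $\kappa\le C$, and then (S6) gives $r\ge cT_*$ when $F\le e^{-T_*}$.

For such a fit, put $v=\beta/|\beta|-\beta^*$ and $\eta=\log(2n)/(\kappa|\beta|)\le1$. By (S6), every support vector has $z_j\cdot v\ge-\kappa\eta$. Also,
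$$\sum_jq_jz_j\cdot v=\kappa\langle\beta^*,v\rangle=-\kappa|v|^2/2 .$$
Hence $|v|^2\le2\eta$ and $\sum_jq_j|z_j\cdot v|\le2\kappa\eta$. In either case of (G3), we get $\|v\|\le C\sqrt\eta$. Finally, $\|u-u^*\|\le2\|v\|$ and $\eta\le C\log n/\log(1/F)$. $\square$

### Proof of Lemma 4

*Stability.* Work on $\mathcal G$, and suppose that $r_I\le4M$ for some large $I$. We claim that, for every large $I'$, the Hessian of $G_{I'}$ on the ball of radius $5M$ has eigenvalues at least
$$\gamma=ne^{-CM}=n^{1-o(1)}.$$
At a point of this ball, all but $\varepsilon n/2$ of the products $z_j\cdot\theta$ have modulus at most $CM$. In the tall case, the claim follows from (G5). In the wide case, (G5) gives $4M\lambda\ge c\Psi\ge ne^{-CM}$, and the claim follows from (G3).

Adding or deleting one observation changes the gradient by at most $C\sqrt n$. Among large sets, it therefore moves such a fit by at most $C\sqrt n/\gamma=n^{-1/2+o(1)}$.

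*A grid.* Let $(\omega_k,e_k)$ be the eigenpairs of $\Omega$, and let $r_I\le4M$. The score equation gives $|\lambda\omega_ke_k\cdot\beta|\le\min\{4M\lambda\omega_k,Cn\}$. The Hessian dominates both the identity and $\lambda\Omega$, so
$$\|\nabla^2G_I(\beta)^{-1}e_k\|\le\min\{1,(\lambda\omega_k)^{-1/2}\}.$$
By (S5), the speed of the fit in $\log\lambda$ is at most $Cn\sum_k\min\{\lambda\omega_k,(\lambda\omega_k)^{-1/2}\}$. This deterministic function has integral at most $Cn^2$.

Hence there is a deterministic grid of $Cn^4$ penalties with the following property. If the full fit has $r\le M$, then moving to a suitable grid point changes it, and all leave-one-out fits, by at most $n^{-2}$. This changes $D$ and $R$ by at most $C/n$.

*A moment inequality.* Let $k\ge2$, and let $X_i$ be functions of the sample that have mean zero over $z_i$. Suppose that $\|X_i\|_{L_k}\le K_0$, and that resampling any $z_j$, $j\ne i$, changes $X_i$ by at most $K_1$ in $L_k$. Then

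$$\Big\|\frac1n\sum_iX_i\Big\|_{L_k}\le C_k\big(K_0n^{-1/2}+K_1\log n\big).\tag{S7}$$

We recall the argument of [16, 17]. Let $X_i^l$ be the conditional mean of $X_i$, given $z_i$ and the observations outside the dyadic block of size $2^l$ that contains $i$. Burkholder's inequality gives $\|X_i^l-X_i^{l+1}\|_{L_k}\le C_k2^{l/2}K_1$. Within one block, these differences are independent and centred, given the observations outside it. Their sum thus has norm at most $C_k2^lK_1$. Sum over blocks and levels. The remaining terms $E(X_i\mid z_i)$ are independent and centred, and they give the first term in (S7).

*Conclusion.* Let $\chi_0$ be a Lipschitz cutoff that equals one on $[0,3]$ and zero on $[4,\infty)$. At a grid point, put
$$X_i=\chi_0(r_{-i}/M)\big\{\ell(z_i\cdot\beta_{-i})-E_z\ell(z\cdot\beta_{-i})\big\}.$$
By (S1), this is a Lipschitz function of $\beta_{-i}$ with values in $L_k$, and it is bounded by $C_kM$. Compare the original and the resampled fit with the fit that omits both $i$ and $j$. The stability bound and $P(\mathcal G^c)\le Ce^{-cn}$ give $K_1\le n^{-1/2+o(1)}$.

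For a large fixed $k$, (S7) and Markov's inequality give $|n^{-1}\sum_iX_i|\le n^{-b}/2$ on the whole grid, with probability at least $1-C/n$. At the relevant grid points all cutoffs equal one. There, each $E_z\ell(z\cdot\beta_{-i})$ is within $n^{-1/2+o(1)}$ of $R$. $\square$

### Proof of Lemma 5

We may assume that $\sigma$ is below a small constant. Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to one on $[1/2,3]$ and to zero outside $[1/4,4]$. Define

$$\phi_I=\chi\Big(\frac{r_I}\rho\Big)\chi\Big(\frac{F_I}{na}\Big),\qquad f_I(z)=\frac{\phi_I}\rho\big\{(z\cdot\beta_I)_--E_{z'}(z'\cdot\beta_I)_-\big\},\qquad X(\lambda)=\frac1n\sum_if_{-i}(z_i).$$

On $\mathcal G$, Lemma 2(a) shows that all $\phi_I$ with large $I$ vanish for $\lambda\ge\lambda_1=Cna/\rho^2$.

*Step 1: the variance.* We show that

$$EX(\lambda)^2\le\frac{CaT}{\lambda\rho}\qquad(\lambda\le\lambda_1).\tag{S8}$$

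The right-hand side is at least $c/n$, and $E_zf_I(z)^2\le C$ always. So the diagonal terms and the contribution of $\mathcal G^c$ are covered.

Let $I=\{2,\dots,n\}$ and $I'=\{3,\dots,n\}$. Centring in $z_1$ and $z_2$ gives
$$Ef_{-1}(z_1)f_{-2}(z_2)=E\big[(f_{-1}-f_{I'})(z_1)\,(f_{-2}-f_{I'})(z_2)\big]\le E\,S,$$
where $S=E_z\{f_I(z)-f_{I'}(z)\}^2$. With $v=\beta_I-\beta_{I'}$, (S1) gives
$$S\le C\min\Big\{1,\ \frac{\|v\|^2}{\rho^2}+\frac{F_I-F_{I'}}{na}\Big\}.$$

Put $U=H_2+\rho\psi_2|z_2\cdot u_{I'}|$, where $H_2$ and $\psi_2$ belong to the fit on $I$. Assume $\mathcal G$ and $\phi_I+\phi_{I'}>0$. Then $r_{I'}\le4\rho+\|v\|$. By (S3),
$$\max\{\Delta_2,\ F_I-F_{I'}\}\le U(4+\|v\|/\rho).$$
Lemma 2(c), applied at a fit with non-zero cutoff, gives $\Delta_2\ge c\lambda\min\{\|v\|^2,\rho\|v\|\}$.

If $\|v\|\ge\rho$, it follows that $U\ge c\lambda\rho^2$. Otherwise $\|v\|^2\le CU/\lambda$ and $F_I-F_{I'}\le5U$. Since $\lambda\rho^2\le Cna$, both cases give $S\le C\min\{1,U/(\lambda\rho^2)\}$.

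If in addition $F_I>8na$, then $\phi_I=0$ and $\phi_{I'}>0$. In that case (S3) gives $F_I/2\le F_I-F_{I'}\le4U$. Altogether,
$$S\le\frac{Cna}{\lambda\rho^2}\cdot\frac U{\max\{F_I,na\}}.$$

By exchangeability and (S2), both $H_2/\max\{F_I,na\}$ and $\psi_2/\max\{F_I,na\}$ have mean at most $C/n$. Since $z_2$ is independent of $u_{I'}$, (S1) gives
$$E\big[|z_2\cdot u_{I'}|;\ |z_2\cdot u_{I'}|>CT\big]\le Ca.$$
Hence $U/\max\{F_I,na\}$ has mean at most $C\rho T/n$. This proves (S8).

*Step 2: uniformity.* The function $X$ is locally Lipschitz in $\log\lambda$; write $X'$ for its derivative. On $\mathcal G$, where $\phi_{-i}>0$, the derivatives of $\beta_{-i}$ and $F_{-i}$ have size at most $C\rho$ and $4na$. They do not depend on $z_i$, so $E[X'^2;\mathcal G]\le C$. Since $X(\lambda_1)=0$ on $\mathcal G$, the Cauchy–Schwarz inequality gives
$$E\Big[\sup_{\lambda\ge\lambda_0}X^2;\ \mathcal G\Big]\le2\int_{\lambda_0\le\lambda\le\lambda_1}E\big[|XX'|;\mathcal G\big]\frac{d\lambda}\lambda\le C\sqrt\sigma .$$
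Outside an event of probability $C\sqrt\sigma$, this supremum is therefore below any prescribed constant.

*Step 3: the lower bounds.* Let $\lambda\ge\lambda_0$ lie in the cell. There is nothing to prove unless $D\le1$ or $Q\le1$. In either case, (S2) and Markov's inequality show that at least half of the indices satisfy
$$H_i+\psi_i\le Ca,\qquad(z_i\cdot\beta_{-i})_-\le C(1+r_{-i}).$$
For these indices, (S3) bounds both $\Delta_i$ and $F-F_{-i}$ by $Ca(\rho+\|v_i\|)$. Since $a/(\lambda\rho)\le\sigma$ is small, Lemma 2(c) gives $\|v_i\|\le\rho/2$. By (S4),
$$F-F_{-i}\le Ca\rho\le C\sigma\lambda\rho^2\le na/2.$$
Thus $\phi_{-i}=1$ for these indices. By (S1) and Step 2,
$$\frac1n\sum_i\phi_{-i}(z_i\cdot\beta_{-i})_-\ge c\rho .$$
Therefore $D\ge c\rho>1$. Since $r_{-i}\le4\rho$ whenever $\phi_{-i}>0$, we also have $Q\ge c$. $\square$

### Proof of Lemma 6

*Step 1: sets that do not depend on the omitted observation.* Put $\lambda_k=k^2a/\rho^2$ for $1\le k\le\lceil\rho^{3/4}\rceil$. Let $G_{ik}$ be the objective without observation $i$ at penalty $\lambda_k$. Let $t_i$ be the unit vector in the direction of the mean of the $\xi_j$ among events minus their mean among non-events, with $i$ omitted. Its first coordinate is zero. For constants $c_1,C_1$ chosen below, define

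$$K_{ik}=\{\theta:\ G_{ik}(\theta)\le\min G_{ik}+C_1a,\ \ t_i\cdot\theta\ge c_1\rho\},\qquad h_{ik}(z)=\max_{\theta\in K_{ik}}z\cdot\theta .$$

If the set is empty or undefined, put $h_{ik}=-\infty$.

Along the direction $t_i$, the function $h_{ik}$ increases at rate at least $c_1\rho$. Condition on the other observations, on $w_i$, and on the part of $g_i$ orthogonal to $t_i$. Each of the two events $|h_{ik}(\pm\xi_i)|\le CT$ then confines a standard normal variable to an interval of length $CT/\rho$. Since $z_i=\pm\xi_i$,
$$P\{|h_{ik}(z_i)|\le CT\}\le CT/\rho.$$
By Markov's inequality and a union bound over $k$,

$$P\big\{\text{for some }k,\text{ at least }\delta n\text{ indices have }|h_{ik}(z_i)|\le CT\big\}\le CT\rho^{-1/4}.\tag{S9}$$

*Step 2: a small deviance implies this event.* Assume $\mathcal G$. Let $\lambda\le a\rho^{-1/2}$ lie in the cell, with $D(\lambda)\le1$, and let $\beta$ be the full fit. By Lemma 2(b), (S2), (S4) and Markov's inequality, at least $\delta n$ indices satisfy
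$$ca/T\le\psi_i\le Ca,\qquad H_i\le Ca,\qquad z_i\cdot\beta_{-i}\ge-C .$$
Fix one of them. By (S3), $0\le\Delta_i\le Ca$, and hence $-C\le m_i\le\log(1/\psi_i)\le CT$.

Expand $G_{-i}$ at $\beta$ and at its minimizer $\beta_{-i}$. For every $v$, the difference $G_{-i}(\beta+v)-G_{-i}(\beta)$ is at least each of
$$\psi_iz_i\cdot v+\tfrac\lambda2|v|^2\qquad\text{and}\qquad-\Delta_i+\tfrac\lambda2|v+v_i|^2 .$$
Since $\lambda|v_i|^2\le\Delta_i$, it is at least $\max\{\psi_iz_i\cdot v,-2\Delta_i\}+\lambda|v|^2/4$.

Let $\lambda_k$ be the smallest grid value with $\lambda_k\ge\lambda$. Then $(\lambda_k-\lambda)^2/\lambda_k\le4a/\rho^2$. Using $|\beta|\le2\rho$, we get

$$\begin{aligned}G_{ik}(\beta+v)-G_{ik}(\beta)&\ge\max\{\psi_iz_i\cdot v,-2\Delta_i\}+\tfrac{\lambda_k}4|v|^2-(\lambda_k-\lambda)|\beta||v|\\&\ge\max\{\psi_iz_i\cdot v,-2\Delta_i\}-16a .\end{aligned}\tag{S10}$$

In particular, $G_{ik}(\beta)\le\min G_{ik}+C_1a$ for a large $C_1$.

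By (G1), the difference of the class means has norm at most $C$. Its inner product with $\beta$ is a combination of the $m_j$, $j\ne i$, with weights between $1/n$ and $C/n$. By (G5), it is at least
$$\frac1n\sum_{j\ne i}|m_j|-\frac Cn\sum_j(m_j)_-\ge cr-C .$$
So $t_i\cdot\beta\ge c_1\rho$ for a small $c_1$. Hence $\beta\in K_{ik}$, and $h_{ik}(z_i)\ge m_i\ge-C$.

On the other hand, (S10) shows that every $\theta\in K_{ik}$ satisfies
$$z_i\cdot\theta\le m_i+(C_1+16)a/\psi_i\le CT.$$
The value of $k$ is the same for all these indices, so the event in (S9) occurs. $\square$

### Proof of Lemma 7

The cells in question have $\rho<T^{10}\le C\sqrt n$. For each such $\rho$, let $\theta$ minimize the unpenalized full loss on the ball of radius $2\rho$. Let $\theta_{-j}$ be the minimizer of smallest norm when $j$ is omitted. Comparing the two minimizations gives $z_j\cdot\theta\ge z_j\cdot\theta_{-j}$. By (S1), with probability at least $1-C/n$,
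$$z_j\cdot\theta\ge-\rho\log n\qquad\text{for all }j\text{ and all these }\rho.$$

Assume this event and $\mathcal G$, and let $\lambda$ lie in one of the cells. The loss of $\theta$ is at most $2na$, so at most $Cna$ indices have $z_j\cdot\theta<1$. By Lemma 2(a), their weights $\psi_j$ sum to at most $C\sqrt a\,\Psi$. Therefore
$$4\lambda\rho^2\ge\lambda\langle\beta,\theta\rangle=\sum_j\psi_jz_j\cdot\theta\ge\Psi\big(1-C\sqrt a\,\rho\log n\big)\ge\Psi/2 .$$
The last step uses $\rho\log n\le\rho^3\le T^{30}$, $a=e^{1-T}$ and $T>M^{1/10}\to\infty$.

By (S4), every $\lambda$ in the cell is thus at least $\lambda_0=cna/(T\rho^2)$. Lemma 5 applies with
$$\sigma=CT^2\rho/n\le CT_*^{12}/n=Cn^{-2/5}.$$
There are at most $CT_*\log n$ such cells. The total failure probability is at most $Cn^{-1/10}$. $\square$

### Proof of Lemma 8

Work on $\mathcal G$. We may assume that the data are completely separated, since otherwise $F\ge\log2$. Define $\lambda_*$ by $F(\lambda_*)=e^{-T_*}$. Define $\lambda_{*i}\ge\lambda_*$ in the same way for the sample without $i$.

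*Step 1: the directions hardly move below $\lambda_*$.* For $\lambda\le\lambda_{*i}$, all training margins of the fit without $i$ exceed 4. So $\psi_jm_j\ge2\ell(m_j)$ for this fit, and $d\log F_{-i}/d\log\lambda\ge1/2$. Put $t=\log(\lambda_{*i}/\lambda)$. Lemmas 2(c) and 3 give
$$\|du_{-i}/dt\|\le C,\qquad\|u_{-i}-u_{-i}^*\|^2\le\frac{C\log n}{T_*+t}.$$

Let $f_i(t)=z_i\cdot(u_{-i}-u^*_{-i})$ and $\zeta_i=\sup_{t\ge0}|f_i(t)|$. Then $\zeta_i^4\le4\int_0^\infty|f_i|^3|f_i'|\,dt$. The path $u_{-i}$ is independent of $z_i$. By (S1) and Hölder's inequality, the mean of $\zeta_i^4$ on our event is at most
$$C\int_0^\infty\Big(\frac{\log n}{T_*+t}\Big)^{3/2}dt\le Cn^{-1/45}.$$
Put $Q(0)=n^{-1}\sum_i(z_i\cdot u^*_{-i})_-$. Outside an event of probability $Cn^{-1/450}$,

$$\sup_{\lambda\le\lambda_*}|Q(\lambda)-Q(0)|\le\frac1n\sum_i\zeta_i\le n^{-1/200}.\tag{S11}$$

*Step 2: a lower bound at one end.* The cell of $\lambda_*$ has $T_*\le T\le2T_*$. If $T>\rho^{1/10}$, then $Q(\lambda_*)\ge c$ on the event of Lemma 7.

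Suppose instead that $T\le\rho^{1/10}$. At $\lambda_*$,
$$\kappa\Psi\le\sum_j\psi_jz_j\cdot\beta^*=\lambda_*\langle\beta,\beta^*\rangle\le\lambda_*|\beta|\le2F/|\beta|.$$
By (S4) and Lemma 2(a), $\kappa\le CT/\rho\le CT_*^{-9}\le\tau$, where $\tau=n^{-1/400}$.

Every support vector satisfies $z_i\cdot\beta^*_{-i}\le\kappa$. Otherwise $\beta^*_{-i}$ would have margin at least $\kappa$ on the full sample and would differ from $\beta^*$, contrary to uniqueness. Since $\|\beta^*_{-i}\|\ge1$, at least $5\delta n$ indices have $z_i\cdot u^*_{-i}\le\tau$.

By (S1) and Markov's inequality, at most $\delta n$ indices have $|z_i\cdot u^*_{-i}|\le\tau$, except with probability $C\tau$. Then $Q(0)\ge4\delta\tau$.

*Step 3.* In both cases, (S11) gives $Q(\lambda)\ge cn^{-1/400}$ for all $\lambda\le\lambda_*$. By Lemma 3,
$$D(\lambda)\ge Q(\lambda)\min_ir_{-i}\ge cn^{-1/400}T_*>1.\qquad\square$$

### Proof of Proposition 1

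The first part of Lemma 3 is deterministic and also holds in the original coordinates. Apply it to each sample with one observation omitted. If $z_i\cdot\beta^*_{-i}>0$, then $z_i\cdot\beta_{-i}\to\infty$. If $z_i\cdot\beta^*_{-i}<0$, then $z_i\cdot\beta_{-i}\to-\infty$. Since $0<D<\infty$ on $(0,\infty]$, both claims follow. $\square$

### Proof of Theorem 1

On $\mathcal G$, the intercept-only fits give $D(\infty)\le\log2+C/n<0.8$.

*Part 1.* Almost surely, any $d$ or fewer of the $z_j$ are linearly independent. A separating vector is therefore orthogonal only to a linearly independent set of observations, and a small perturbation of it separates completely. Under separation we thus have $F\to0$. On the event of Lemma 8, this gives $D(0)\ge1>D(\infty)$.

*Part 2.* We show that $D(\lambda)>1$ whenever $r\ge M$. Lemma 8 covers $F\le e^{-T_*}$. All other such $\lambda$ lie in cells with $T\le2T_*$. After Lemma 7, only the cells with $T\le\rho^{1/10}$ remain.

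In the wide case these cells are empty. Indeed, (G5), (S2) and (S4) give
$$c|\beta|\Psi\le\lambda|\beta|^2\le2F\le CT\Psi.$$
By Lemma 2(a), $\rho\le CT$, which contradicts $T\le\rho^{1/10}$ for large $n$.

In the tall case, combine Lemma 6 with Lemma 5 for $\lambda_0=a\rho^{-1/2}$. Each cell has failure probability at most $CT\rho^{-1/4}$. For each $\rho$ there are at most $C\rho^{1/10}$ values of $a$. The total is at most
$$C\sum_{\rho=M,2M,4M,\dots}\rho^{1/5-1/4}\le CM^{-1/20}=C(\log n)^{-1/40}.$$

By (S1), $r\ge M$ also implies $R(\lambda)\ge cr>1$. Together with Lemma 4, this proves (1).

Now $D(\lambda_D)<0.8$. Choose positive finite penalties that tend to $\lambda_D$ and along which $D$ tends to $D(\lambda_D)$. Their fits eventually have $r<M$. So the fit at $\lambda_D$ is finite, and $R(\lambda_D)\le D(\lambda_D)+n^{-b}$. For every $\lambda>0$,
$$D(\lambda_D)\le\min\{D(\lambda),1\}\le R(\lambda)+n^{-b}.$$
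This proves (2). $\square$

### Proof of Theorem 2

The notation of this proof is separate from that of Section S1.

*Step 1: a periodic function.* Let $m=\lceil n^{2/3}\rceil$. We use knots $t$ with signs $\varsigma_t$:

- $\varsigma_t=1$ for $t=4k+1/2$, $|k|\le m$, and for $t=-3m-9/4$;
- $\varsigma_t=-1$ for $t=4k+5/2$, $|k|\le m$.

Put
$$\Phi(\sigma)=\tfrac12\sum_t\big(\varsigma_t(\sigma-t)\big)_+^2,\qquad\Lambda=2m+\tfrac52,\qquad q(\sigma)=\Lambda\sigma-\Phi'(\sigma).$$
On $[1/2,5/2]$ we have $\Phi'(\sigma)=(2m+3)\sigma-3/4$, so $q(\sigma)=3/4-\sigma/2$. At the knot $t$, the slope of $q$ changes by $-\varsigma_t$. Thus $q$ has period 4 on $[-3m,3m]$. There it equals $1/4$ at integers congruent to 0 or 1 modulo 4, and $-1/4$ at the other integers.

*Step 2: the distribution.* Take orthonormal vectors $e_0,e_1,\dots,e_{n^3}$, $f$ and $(h_t)$, and a small $\epsilon>0$. There are $4m+5$ *special* points, each of probability $n^{-5/6}$. Two of them are $x=\pm e_0/n$, with outcome $s=\pm1$. The others have $s=1$ and
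$$x=(1+\epsilon\varsigma_tt)\frac{e_0}n+h_t-\epsilon\varsigma_t\sum_{J\ge1}e_J .$$
With the remaining probability $1-O(n^{-1/6})$, we draw a *noise* point $x=e_J+\epsilon\sqrt\Lambda f$. Here $J$ is uniform on $\{1,\dots,n^3\}$, and $s$ is an independent fair sign.

*Step 3: the maximum-margin fit.* Consider a sample that contains every special point and whose noise points have distinct indices $J_j$. Let $Y$ be the sum of their signs. The fit minimizes half the squared norm of the slopes, subject to all margins being at least one.

First fix the intercept at zero and the coefficient of $e_0$ at $n$. Let $\beta_J$ be the coefficient of $e_J$, and put $\sigma=\sum_{J\ge1}\beta_J$. The optimal coefficient of $h_t$ is $\epsilon(\varsigma_t(\sigma-t))_+$. It remains to minimize
$$\tfrac12\sum_{J\ge1}\beta_J^2+\tfrac12\beta_f^2+\epsilon^2\Phi(\sigma)\qquad\text{subject to}\qquad s_j\big(\beta_{J_j}+\epsilon\sqrt\Lambda\beta_f\big)\ge1 .$$

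Let $\epsilon\to0$ with $n$ fixed. The point with $\beta_{J_j}=s_j$ and all other variables zero is feasible. Comparison with it shows that $\beta_{J_j}\to s_j$ and that the other variables tend to zero. So $\sigma\to Y$. With multipliers $\alpha_j$, the optimality conditions are
$$\beta_J=\sum_{j:J_j=J}\alpha_js_j-\epsilon^2\Phi'(\sigma),\qquad\beta_f=\epsilon\sqrt\Lambda\sum_j\alpha_js_j .$$
Hence $\alpha_j\to1$. At a noise point with an unused index, the linear predictor is

$$\epsilon^2\{q(Y)+o(1)\}.\tag{S12}$$

This solution is also optimal when the two fixed coefficients are released. The remaining optimality conditions require the multipliers of the points $\pm e_0/n$ to have sum $n^2+o(1)$ and difference $-Y+o(1)$. Since $|Y|\le n$, both multipliers are positive, and both constraints are tight. There are finitely many samples, so one $\epsilon$ makes the remainder in (S12) smaller than $1/8$ for all of them.

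*Step 4: leaving one out.* With probability tending to one, every special point occurs at least twice, the noise indices are distinct, and $|Y|\le m$. An omitted special point is then classified correctly, because a copy of it remains. An omitted noise point receives the sign of $q(Y-s_i)$. If $Y\equiv1$ or $2$ modulo 4, this sign is $s_i$ for every $i$. Flipping one sign changes $Y$ by 2, so this congruence has probability $1/2$ whenever there is a noise point.

*Step 5: a logistic model.* Add one covariate. It equals zero at the noise points, and $\eta$ times the prescribed sign at the special points. Generate the outcomes from the logistic model with coefficient $2\log(n)/\eta$ for this covariate and all other coefficients zero. Then $E|\operatorname{logit}\pi(x)|=O(n^{-1/6}\log n)$. With probability at least $1-1/n$, all special points receive their prescribed signs.

The maximum-margin problems above are strictly feasible and have unique solutions, so these solutions are continuous in $\eta$ at zero. For small $\eta$, the strict inequalities of Step 4 persist. By Proposition 1, the event in the theorem has probability at least $1/2-o(1)$.

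Conversely, $D(\lambda)\to0$ requires the sign $s_1$ to be predicted correctly from $x_1$ and the other observations. This has probability at most $1/2+o(1)$. $\square$
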